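\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\Pb}{{\rm P}}
\newcommand{\var}{{\rm var}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}
\begin{document}

\begin{center}
{\bfseries\Large The Price of the Logarithm: Least Bias in Estimating the Log-MSPE When Fay-Herriot Random Effects May Vanish}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
The McJack method of Jiang, Lahiri and Nguyen estimates the logarithm of the mean squared prediction error (MSPE) after model selection. Its second-order unbiasedness in the Fay-Herriot model is stated for a fixed random effects variance $A>0$. We determine what any estimator can achieve uniformly over a compact box of parameters that reaches $A=0$. Consider a normal Fay-Herriot model with $m$ areas and a regular design of fixed dimension. Let the Prasad-Rao predictor be computed after a selection rule, such as AIC, BIC or a test for random effects, that keeps the intercept and is unaffected by a common shift of the data. Among estimators of the log-MSPE with variance at most $\exp(m^{\gamma})$, $0<\gamma<1/3$, the least maximal bias is $\{(1-3\gamma)/4+o(1)\}\log m$. Uniform second-order unbiasedness is possible, but the smallest variance that permits it has a logarithm of exact order $m^{1/3}(\log m)^{4/3}$. For the MSPE itself a polynomial variance is enough, and after the test for random effects a variance of order $1/m$ is enough. The results on the log scale come from bounds for general predictors, in which the predictor enters only through its smallest MSPE.

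\vskip5pt\noindent{\sl Key Words.} Bias-variance trade-off, boundary, log-MSPE, lower bound, McJack, model selection, polynomial approximation, small area estimation.
\end{quotation}

\section{Introduction}

In small area estimation (SAE), a model links many areas whose own samples are too small to support direct estimates. The resulting predictions are published with an estimate of their mean squared prediction error (MSPE). Since Prasad and Rao (1990), that estimate has been expected to be second-order unbiased, that is, to have bias $o(m^{-1})$, where $m$ is the number of areas. Resampling methods with this property include the jackknife of Jiang, Lahiri and Wan (2002) and the double bootstrap of Hall and Maiti (2006).

The model is often chosen from the data, and one of the main choices is whether to have random effects at all. Datta, Hall and Mandal (2011; hereafter, DHM) decide this by testing whether their variance, $A$, is zero. Molina, Rao and Datta (2015) studied MSPE estimation after such a test. With this problem as their leading motivation, Jiang, Lahiri and Nguyen (2016; hereafter, JLN) made the log-MSPE the target of estimation and introduced a Monte-Carlo jackknife for it, called McJack. An attraction of the log scale is that the estimate need not be positive, so that nothing seems to stand in the way of bias correction. Lahiri and Salvati (2023) carried McJack over to other measures of uncertainty. Jiang and Torabi (2020) gave a computationally lighter method, Sumca, for the MSPE itself.

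JLN's theorem for the Fay-Herriot model assumes a fixed $A>0$. In that limit the test rejects with probability tending to one. The choice about random effects is in doubt only when $A=O(m^{-1/2})$, so one would like a result that holds uniformly down to $A=0$. We ask how much of second-order unbiasedness can be kept there, by McJack or by any other estimator.

For the usual selection rules with an intercept, every estimator of the log-MSPE with polynomially bounded variance has maximal bias at least $\{1/4-o(1)\}\log m$. A shifted plug-in estimator already attains this. Lowering the constant $1/4$ takes a variance that is exponential in a power of $m$, and we find the best constant for each power. Second-order unbiasedness becomes possible when the logarithm of the variance reaches the order $m^{1/3}(\log m)^{4/3}$. The MSPE itself presents no such difficulty.

Several earlier results are related. Leeb and P\"otscher (2006) showed that the risk of shrinkage-type estimators cannot be estimated consistently in a uniform sense. That does not rule out small bias, which might be bought with variance. Doss and Sethuraman (1989) and Liu and Brown (1993) gave conditions under which the variance must diverge as the bias vanishes, and Hirano and Porter (2012) ruled out locally asymptotically unbiased estimation of nondifferentiable functionals. Derumigny and Schmidt-Hieber (2023) developed quantitative bias-variance bounds from change-of-expectation inequalities. In our problem the two-point $\chi^{2}$ inequality yields the constant $1/4$ for variances $m^{o(1)}$, but it loses its force once the variance is of order $m$. Our upper bounds estimate an approximating polynomial without bias. This idea is taken from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see also Jiao {\it et al.} (2015) and Wu and Yang (2016). Paninski (2003) used polynomial approximation to bound bias from below. We know of no earlier determination of the bias-variance trade-off for the log-MSPE at the boundary.

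Section 2 reviews McJack and explains where the exponent $1/3$ comes from. Section 3 states the general results, and Section 4 applies them to model selection. Section 5 is a discussion. All proofs are in Section 6.

\section{A brief review of McJack, and two observations}

The Fay-Herriot model is
\begin{equation}\label{FH}
y_{j}=\theta_{j}+e_{j},\qquad \theta_{j}=x_{j}'\beta+v_{j},\qquad j=1,\dots,m,
\end{equation}
where $v_{j}\sim N(0,A)$ and $e_{j}\sim N(0,D_{j})$ are all independent, the $D_{j}$ are known, and $\beta\in\mathbb{R}^{p}$ contains the coefficients of all candidate covariates. Write $\psi=(\beta,A)$, and label the area of interest as area 1. For a predictor $\hat{\theta}=\hat{\theta}(y)$, which includes any selection step, let
\[
s(\psi)=\E_{\psi}(\hat{\theta}-\theta_{1})^{2},\qquad b(\psi)=\log s(\psi).
\]
McJack simulates $K$ data sets to approximate $b$. For their theory, JLN truncate the approximation at $\pm\lambda m^{\rho}$, with $\lambda,\rho>0$ fixed. If $\hat{b}$ is the truncated function, and $\hat{\psi}$, $\hat{\psi}_{-j}$ are the full-sample and delete-$j$ estimators, McJack is
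\begin{equation}\label{MJ}
m\,\hat{b}(\hat{\psi})-\frac{m-1}{m}\sum_{j=1}^{m}\hat{b}(\hat{\psi}_{-j}).
\end{equation}
Theorem 2 of JLN states that its bias is $o(m^{-1})$ for a regular design, a fixed $A>0$ and $K/m^{2}\to\infty$. The only property of (\ref{MJ}) that we use is that it is bounded by $2\lambda m^{1+\rho}$.

Let $\tilde{\theta}_{\psi}=(Ay_{1}+D_{1}x_{1}'\beta)/(A+D_{1})$ be the best predictor. For every $\hat{\theta}$,
\begin{equation}\label{dec}
s(\psi)=g(A)+\E_{\psi}(\hat{\theta}-\tilde{\theta}_{\psi})^{2},\qquad g(A)=\frac{AD_{1}}{A+D_{1}}.
\end{equation}
Our results rest on two observations, made precise in Lemmas 2 and 3.

(I) Suppose that the MSPE takes a small value $s_{*}$ at $A=0$. Nearby it behaves like $s_{*}+A$, even for complex $A$, however irregular the selection rule is. Thus $b$ has a singularity at a distance of about $s_{*}$ from the parameter space. The function $s$ has no such singularity.

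(II) If an estimator has variance $e^{V}$, its mean is nearly a polynomial in $A$ of degree $O(V)$ on an interval of length $\ell=(V/m)^{1/2}$. At an end of the interval, such polynomials can resolve details of size $\ell/V^{2}$, but none of smaller order.

What matters should therefore be the ratio of these two lengths,
\begin{equation}\label{u}
u=s_{*}m^{1/2}V^{3/2}.
\end{equation}
For the typical value $s_{*}=1/m$, the ratio equals one at $V=m^{1/3}$.

\section{The least attainable bias}

Let $\Theta=[-1,1]^{p}\times[a,1]$, where $a\in[0,1/2]$ may depend on $m$. The main case is $a=0$. Other fixed upper limits for $|\beta|$ and $A$ reduce to these by rescaling. Define
\[
s_{*}=\min_{\psi\in\Theta}s(\psi).
\]
An estimator $T$ is a real function of $y$ and of independent random numbers whose law does not depend on $\psi$. It may use full knowledge of the predictor and any amount of simulation. The least maximal bias at variance $e^{V}$ is
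\[
B(V)=\inf\Big\{\sup_{\psi\in\Theta}|\E_{\psi}T-b(\psi)|:\ \sup_{\psi\in\Theta}\var_{\psi}(T)\leq e^{V}\Big\}.
\]

For vectors, $|\cdot|$ is the maximum norm. In the following assumptions, $c_{1},c_{2},\delta$ are fixed positive numbers. Statements are for all sufficiently large $m$.

\smallskip
{\it A1.} The dimension $p$ is fixed, $|x_{j}|\leq c_{2}$ and $c_{1}\leq D_{j}\leq c_{2}$ for all $j$, and $\lambda_{\min}(m^{-1}\sum_{j}x_{j}x_{j}')\geq c_{1}$.

{\it A2.} The predictor is measurable, and $\sup_{\psi\in\Theta}\E_{\psi}\hat{\theta}^{4}$ is bounded.

{\it A3.} $m^{-2+\delta}\leq s_{*}\leq m^{-1/2-\delta}$.
\smallskip

No smoothness of the predictor is assumed. Let $\log_{+}x=\max(\log x,0)$, and let $u$ be given by (\ref{u}).

\stmt{Theorem 1} Suppose that {\it A1}--{\it A3} hold. Then, uniformly in $V\geq2\log\log m$,
\begin{equation}\label{main}
B(V)=\frac{1}{2}\log_{+}\frac{1}{u}+O\big(\sqrt{\log m}\big).
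\end{equation}
If {\it A3} is weakened to $0<s_{*}\leq m^{-1/2}$, there is still a constant $C$ such that
\begin{equation}\label{low}
B(V)\geq\frac{1}{2}\log\frac{1}{u}-\frac{1}{2}\log\log\frac{1}{s_{*}}-C,\qquad 1\leq V\leq m^{1-\delta/2}.
\end{equation}

The next result gives the variance at which the bias becomes polynomially small.

\stmt{Theorem 2} Suppose that {\it A1}--{\it A3} hold, and let
\[
V_{*}=\frac{(\log m)^{4/3}}{(ms_{*}^{2})^{1/3}}.
\]
For every $k>0$ there are constants $0<c<C$ such that $B(cV_{*})>m^{-k}\geq B(CV_{*})$.
\medskip

Taking $k=1$ and $k=2$ shows that a log-variance of order $V_{*}$ is necessary and sufficient for uniform second-order unbiasedness. The lower bounds in both theorems use the variance at a single point, a minimizer of $s$. They remain valid if the bias is maximized over any set containing $\Theta$.

On the original scale, the cost is far smaller.

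\stmt{Theorem 3} Suppose that {\it A1} and {\it A2} hold. For every $k>0$, there are a constant $C$ and an estimator of $s(\psi)$ with absolute bias at most $m^{-k}$ and variance at most $m^{C}$ on $\Theta$. If in addition
\begin{equation}\label{near}
\sup_{\psi\in\Theta}\E_{\psi}(\hat{\theta}-\tilde{\theta}_{\psi})^{4}\leq m^{-2+o(1)},
\end{equation}
there is an estimator of $s(\psi)$ with bias $o(m^{-1})$ and variance $O(m^{-1})$, uniformly on $\Theta$.

\section{Application to model selection}

A candidate model $M$ specifies a subset of the covariates and whether random effects are present. If they are, $\hat{A}_{M}$ is the Prasad-Rao moment estimator under $M$, truncated at zero; otherwise $\hat{A}_{M}=0$. Let $\hat{\beta}_{M}$ be the weighted least squares estimator under $M$, with weights $(\hat{A}_{M}+D_{j})^{-1}$ and with zeros for the omitted covariates. The empirical best linear unbiased predictor (EBLUP), $\hat{\theta}_{M}$, is $\tilde{\theta}_{\psi}$ evaluated at $(\hat{\beta}_{M},\hat{A}_{M})$.

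A selection rule is any measurable choice $\hat{M}=\hat{M}(y)$, and its predictor is $\hat{\theta}=\hat{\theta}_{\hat{M}}$. Call the rule {\it invariant} if all its candidates contain an intercept and $\hat{M}$ does not change when a constant is added to every $y_{j}$. With an intercept in every candidate, AIC, BIC and the DHM test are invariant.

\stmt{Theorem 4} Suppose that {\it A1} holds and $a\leq m^{-1/2}$.

(i) For every selection rule, {\it A2} holds and $s_{*}\leq C(a+m^{-1})$ for a constant $C$.

(ii) For every invariant rule, $s_{*}\geq c(a+m^{-1})$ for a constant $c>0$.

(iii) The DHM rule, which keeps all covariates and tests $A=0$ at a fixed level, satisfies (\ref{near}).

(iv) Let $p=1$, $x_{j}=D_{j}=1$ and $a=0$. If BIC chooses among the four models with or without the intercept and with or without random effects, then $s_{*}=m^{-3/2+o(1)}$.

\subsection{Consequences for McJack}

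Let $a=0$, and consider any selection rule for which $b$ is finite on $\Theta$. By part (i), inequality (\ref{low}), and the fact that $x-\log x$ increases for $x\geq1$, every estimator with polynomially bounded variance has maximal bias at least
\[
\frac{1}{4}\log m-\frac{5}{4}\log\log m-O(1).
\]
This applies to (\ref{MJ}) for every $K$ and every choice of $\hat{\psi}$. It also applies to iterated jackknives, iterated bootstraps, and the logarithm of any positive MSPE estimator, once they are truncated as in JLN. At some parameter value, the geometric mean of the reported MSPE is wrong by a factor of at least $m^{1/4-o(1)}$.

\subsection{The effect of the selection rule}

The following table combines Theorems 1, 2 and 4. In it, $\gamma>0$ and $1/2<\kappa\leq1$ are fixed.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
Rule and parameter set&Order of $s_{*}$&$\lim B(m^{\gamma})/\log m$&Order of $V_{*}$\\ \hline
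Invariant, $a=0$&$m^{-1}$&$(1-3\gamma)_{+}/4$&$m^{1/3}(\log m)^{4/3}$\\
Invariant, $a=m^{-\kappa}$&$m^{-\kappa}$&$(2\kappa-1-3\gamma)_{+}/4$&$m^{(2\kappa-1)/3}(\log m)^{4/3}$\\
BIC as in (iv)&$m^{-3/2+o(1)}$&$(2-3\gamma)_{+}/4$&$m^{2/3+o(1)}$
\end{tabular}
\end{center}

The second row shows that the difficulty is not confined to the point $A=0$. The third shows that selection can change the exponents. When BIC may choose the empty model, its predictor is unusually accurate at $\psi=0$, and this doubles both the constant $1/4$ and the exponent $1/3$.

The DHM rule with an intercept is the one used in JLN's analysis of the hospital data. It belongs to the first row and satisfies (\ref{near}). For this predictor, uniform second-order unbiasedness is available with variance $O(1/m)$ for the MSPE, but requires variance at least $\exp\{cm^{1/3}(\log m)^{4/3}\}$ for its logarithm.

\section{Discussion}

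The logarithm removes the positivity constraint, but it places a singularity next to the parameter values at which the choice about random effects is in doubt. Our results quantify what this costs. They do not contradict pointwise statements at a fixed $A>0$. They show that such statements cannot be made uniform by refining the bias correction or by simulating more, unless an enormous variance is accepted.

The estimators in our upper bounds use the function $s$ and the compactness of $\Theta$. They establish sharpness and are not proposed for practice. The results are asymptotic, and we have not determined the best constants in Theorem 2.

\section{Proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to line but do not depend on $m$, $\psi$, $V$ or the degree $n$. We write $d=p+1$, and $\|\cdot\|_{q}$ for the $L^{q}$ norm under $\psi$. By (\ref{dec}), {\it A1} and {\it A2},
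\begin{equation}\label{cA}
cA\leq s(\psi)\leq C,\qquad\psi\in\Theta.
\end{equation}

\subsection{Preliminary results}

We use four classical facts. See Borwein and Erd\'elyi (1995) for the first, Ransford (1995) for the second and fourth, and Trefethen (2013, ch.~8) for the third.

(F1) {\it Markov's inequality.} If $P$ is a polynomial of degree at most $n$ and $|P|\leq H$ on $[0,\ell]$, then $|P'|\leq2n^{2}H/\ell$ there.

(F2) {\it Bernstein's growth bound.} The same $P$ satisfies $|P(t)|\leq H\exp(2n\sqrt{|t|/\ell})$ for all complex $t$. Applying this and Cauchy's estimate in each variable gives a multivariate consequence. If a polynomial of degree at most $n$ in each variable is bounded by $H$ on $[-1/2,1/2]^{d}$, the absolute values of its coefficients sum to at most $HC^{n}$.

(F3) {\it Bernstein's approximation theorem.} For $0<\eta\leq1$, associate with $[q,q+\ell]$ the filled ellipse
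\[
\{q+\ell\sin^{2}(\phi+i\nu):\ 0\leq\phi\leq\pi/2,\ |\nu|\leq\eta/2\}.
\]
For a cube $Q$, let $Q_{\eta}$ be the product of the ellipses of its sides. If $h$ is real on $Q$, analytic near $Q_{\eta}$ and bounded by $H$ on $Q_{\eta}$, its Chebyshev coefficient of index $\alpha$ is at most $2^{d}H\exp(-\eta\sum_{l}\alpha_{l})$ in modulus. Hence a real polynomial of degree at most $n$ in each variable approximates $h$ on $Q$ within $CH\eta^{-d}e^{-n\eta}$.

(F4) {\it The two-constants theorem.} Let $G\subset\mathbb{C}$ be a bounded domain, $I\subset G$ a nondegenerate compact segment, and $w_{0}\in G\setminus I$. There is $\omega\in(0,1)$ such that $|F(w_{0})|\leq(\sup_{I}|F|)^{\omega}(\sup_{G}|F|)^{1-\omega}$ for every bounded analytic $F$ on $G$.

Since $\sin^{2}(\phi+i\nu)-\sin^{2}\phi=\sin(2\phi+i\nu)\sin(i\nu)$, every point $\zeta$ of the ellipse in (F3) has a companion $x=q+\ell\sin^{2}\phi\in[q,q+\ell]$ with
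\begin{equation}\label{ell}
|\zeta-x|\leq C\eta\sqrt{\ell(x-q)}+C\ell\eta^{2}\leq C\ell\eta.
\end{equation}

Let $f_{\psi}$ be the density of $y$. For $\psi\in\Theta$ and small $z=(z_{\beta},z_{A})\in\mathbb{C}^{d}$, define $f_{\psi+z}$ by the same formula, using the principal square root in each factor. Put $L_{z}=f_{\psi+z}(y)/f_{\psi}(y)$.

\stmt{Lemma 1} Under {\it A1} there is $c_{0}>0$ such that $\|L_{z}\|_{4}\leq\exp(Cm|z|^{2})$ for $\psi\in\Theta$ and $|z|\leq c_{0}$. Moreover, for each $\psi\in\Theta$ there is an event $\mathcal{E}$ with $\Pb_{\psi}(\mathcal{E}^{c})\leq m^{-12}$ on which
\[
|L_{z}-1|\leq C\sqrt{m\log m}\,|z|\quad\mbox{whenever }|z|\leq(m\log m)^{-1/2}.
\]

{\it Proof.} The variables $r_{j}=(y_{j}-x_{j}'\beta)/(A+D_{j})^{1/2}$ are independent $N(0,1)$. Let $L_{z,j}$ be the $j$th factor of $L_{z}$. The function $\log L_{z,j}$ vanishes at $z=0$, and its first two derivatives are bounded by $C(1+r_{j}^{2})$ in a fixed neighborhood of $0$. Thus
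\begin{equation}\label{dom}
|L_{z,j}-1|\leq C|z|(1+r_{j}^{2})\exp\{Cc_{0}(1+r_{j}^{2})\},
\end{equation}
and $\|L_{z,j}-1\|_{4}\leq C|z|$ if $c_{0}$ is small. Also $\E L_{z,j}=1$ by analytic continuation from real $z$. The inequality $|1+w|^{4}\leq1+4\,{\rm Re}\,w+C(|w|^{2}+|w|^{4})$ now gives $\E|L_{z,j}|^{4}\leq1+C|z|^{2}$. Independence yields the first claim.

Next, $|\sum_{j}\log L_{z,j}|\leq C|z||U|+C|z|^{2}\sum_{j}(1+r_{j}^{2})$, where $U$ is the score vector. Its coordinates are sums of bounded multiples of $r_{j}$ or of $r_{j}^{2}-1$. By Bernstein's tail inequality, $|U|\leq C\sqrt{m\log m}$ and $\sum_{j}r_{j}^{2}\leq2m$ with probability at least $1-m^{-12}$. The second claim follows. \hfill$\Box$
\medskip

Put $\Delta=\hat{\theta}-\tilde{\theta}_{\psi}$ and $\Gamma_{z}=\tilde{\theta}_{\psi+z}-\tilde{\theta}_{\psi}$, so that $\|\Delta\|_{4}\leq C$ and $\|\Gamma_{z}\|_{4}\leq C|z|$. By (\ref{dom}) and dominated convergence, formula (\ref{dec}), written as an integral against $f_{\psi}$, extends $s$ analytically to the complex $c_{0}$-neighborhood of $\Theta$. The extension satisfies
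\begin{equation}\label{ext}
s(\psi+z)=g(A+z_{A})+\E_{\psi}\{(\Delta-\Gamma_{z})^{2}L_{z}\}.
\end{equation}
In particular, the minimum $s_{*}$ is attained, at $\psi_{*}=(\beta_{*},A_{*})$ say. By (\ref{cA}), $A_{*}\leq Cs_{*}$. We write $\psi(t)=(\beta_{*},A_{*}+t)$.

\stmt{Lemma 2} Under {\it A1} and {\it A2}, for $\psi\in\Theta$ and $|z|\leq(m\log m)^{-1/2}$,
\[
|s(\psi+z)-s(\psi)-g'(A)z_{A}|\leq C\big\{\sqrt{m\log m}\,|z|\,s(\psi)+|z|\sqrt{s(\psi)}+|z|^{2}+m^{-3}\big\}.
\]

{\it Proof.} By (\ref{ext}), the quantity to be bounded is
\[
O(|z|^{2})+\E\{\Delta^{2}(L_{z}-1)+(\Gamma_{z}^{2}-2\Delta\Gamma_{z})L_{z}\}.
\]
On $\mathcal{E}$, use Lemma 1, which also gives $|L_{z}|\leq C$, together with $\E\Delta^{2}\leq s(\psi)$ and the Cauchy-Schwarz inequality. This gives the first three terms. By H\"older's inequality, the contribution of $\mathcal{E}^{c}$ is at most
\[
C(\|\Delta\|_{4}^{2}+\|\Gamma_{z}\|_{4}^{2})(1+\|L_{z}\|_{4})\Pb(\mathcal{E}^{c})^{1/4}\leq Cm^{-3}.\qquad\Box
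\]

Under {\it A3}, Lemma 2 has two consequences. First, there is $c_{3}>0$ such that, for $\tau\geq0$ and $S=s(\psi)+\tau$,
\begin{equation}\label{free}
|z|\leq c_{3}\min\{(m\log m)^{-1/2},S^{1/2}\},\quad|z_{A}|\leq c_{3}S
\quad\Longrightarrow\quad|s(\psi+z)-s(\psi)|\leq S/2.
\end{equation}
Second, since $g'(A_{*})\to1$, $s_{*}\sqrt{m\log m}\to0$ and $m^{-3}/s_{*}\to0$,
\begin{equation}\label{lin}
s\{\psi(s_{*}w)\}/s_{*}=1+w+o(1)\quad\mbox{uniformly in complex }w\mbox{ with }|w|\leq4.
\end{equation}

\stmt{Lemma 3} Assume {\it A1}, {\it A2} and $s_{*}\leq m^{-1/2}$. Let $1\leq V\leq m^{1-\delta/2}$ and $\ell=(V/m)^{1/2}$. Then $\psi(t)\in\Theta$ for $0\leq t\leq\ell$. If $\var_{\psi_{*}}(T)\leq e^{V}$, there is a real polynomial $P$ of degree at most $CV$ such that $|\E_{\psi(t)}T-P(t)|\leq e^{-V}$ on $[0,\ell]$.

{\it Proof.} The first claim holds because $A_{*}+\ell\to0$. We have
\[
\E_{\psi(t)}T-\E_{\psi_{*}}T=\E_{\psi_{*}}\{(T-\E_{\psi_{*}}T)L_{(0,t)}\}.
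\]
The right side is analytic for $|t|\leq2\ell$ and real for real $t$. By Lemma 1 and the Cauchy-Schwarz inequality, it is bounded by $e^{CV}$ on that disk. By Cauchy's estimate, its Taylor polynomial of degree $n$ has error at most $e^{CV}2^{-n}$ on $[0,\ell]$. Take $n=\lceil(C+1)V/\log2\rceil$. \hfill$\Box$
\medskip

The next lemma is a converse to Lemma 3.

\stmt{Lemma 4} Under {\it A1} there are constants $C_{1}\geq1$ and $c>0$ with the following property. Let $1\leq n\leq cm$ and $\ell=C_{1}(n/m)^{1/2}$, and let $h$ be a real function with $|h|\leq H$ on $\Theta$. Suppose that, on every axis-parallel cube $Q\subset\Theta$ of side $\ell$, $h$ is within $\epsilon$ of a real polynomial $P_{Q}$ of degree at most $n$ in each variable. Then there is an estimator $T$ such that, on $\Theta$,
\[
|\E_{\psi}T-h(\psi)|\leq\epsilon+He^{-n},\qquad\E_{\psi}T^{2}\leq H^{2}e^{Cn}.
\]

{\it Proof.} We may assume $\epsilon\leq H$, since otherwise $T=0$ will do.

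{\it Step 1: independent unbiased estimators of $\psi$.} As long as only a sufficiently small fixed fraction of the areas has been used, the unused ones satisfy $\lambda_{\min}(\sum x_{j}x_{j}')\geq c_{1}m/2$. By the Cauchy-Binet formula, some $p$ of them form a square design matrix with squared determinant at least $(c_{1}/2)^{p}$. Its inverse is bounded, and applying the inverse to their responses gives an unbiased estimator $\check{\beta}$. For one more unused area $j$, the residual $y_{j}-x_{j}'\check{\beta}$ is $N(0,k_{1}A+k_{2})$, where $k_{1}\geq1$ and $k_{2}$ are known and bounded. So $\{(y_{j}-x_{j}'\check{\beta})^{2}-k_{2}\}/k_{1}$ is unbiased for $A$.

Repeating this gives independent vectors $Z_{1},\dots,Z_{2N}$, with $N\geq cm$, that have mean $\psi$ and uniformly subexponential coordinates. Let $\bar{\psi}$ be the coordinatewise projection onto $\Theta$ of the mean of the first $N$ vectors. Bernstein's tail inequality gives
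\begin{equation}\label{pilot}
\|\,|\bar{\psi}-\psi|\,\|_{q}\leq C(q/m)^{1/2},\qquad2\leq q\leq m.
\end{equation}

{\it Step 2: monomials.} Fix $\psi_{0}$ and a monomial $(\psi-\psi_{0})^{\alpha}=\prod_{t=1}^{k}(\psi-\psi_{0})_{j_{t}}$ of total degree $k\leq N/2$. Let $U_{\alpha}$ be the average of $\prod_{t=1}^{k}(Z_{l_{t}}-\psi_{0})_{j_{t}}$ over all ordered $k$-tuples of distinct indices $l_{t}>N$. It is unbiased for the monomial.

Write $Z_{l}-\psi_{0}=(\psi-\psi_{0})+(Z_{l}-\psi)$ and expand. A term with $r$ centered factors involves an average over ordered $r$-tuples. Two products in that average are uncorrelated unless they use the same set of indices. Its second moment is therefore at most $C^{r}r!/\{N(N-1)\cdots(N-r+1)\}\leq(Ck/m)^{r}$. By Minkowski's inequality,
\begin{equation}\label{U}
\|U_{\alpha}\|_{2}\leq\{|\psi-\psi_{0}|+C(k/m)^{1/2}\}^{k}.
\end{equation}

{\it Step 3: localization.} The constant $C_{1}$ is fixed below, and then $c$ is taken so small that $\ell\leq1/2$ and $2dn\leq N$. From a fixed finite family of cubes of side $\ell$ in $\Theta$, choose one, $Q$, that contains every point of $\Theta$ within $\ell/4$ of $\bar{\psi}$. Let $\psi_{0}$ be its center. Write $P_{Q}(\psi_{0}+\ell x)=\sum_{\alpha}a_{\alpha}x^{\alpha}$, and set
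\[
T=\sum_{\alpha}a_{\alpha}\ell^{-(\alpha_{1}+\cdots+\alpha_{d})}U_{\alpha}.
\]
Given $Z_{1},\dots,Z_{N}$, the mean of $T$ is $P_{Q}(\psi)$. Since $|P_{Q}|\leq2H$ on $Q$ and $|\psi-\psi_{0}|\leq\ell/2+|\bar{\psi}-\psi|$, (F2) and (\ref{U}) bound the conditional $L^{2}$ norm of $T$, for large $C_{1}$, by
\[
HC^{n}(1+|\bar{\psi}-\psi|/\ell)^{dn}.
\]
By (\ref{pilot}) with $q=2dn$, it follows that $\|T\|_{2}\leq HC_{2}^{n}$ for all large $C_{1}$, where $C_{2}\geq1$ does not depend on $C_{1}$. By (\ref{pilot}) with $q=2n$, $\Pb(\psi\notin Q)\leq(C/C_{1})^{2n}$. The absolute bias is thus at most
\[
\epsilon+(\|T\|_{2}+H)\Pb(\psi\notin Q)^{1/2}\leq\epsilon+2H(CC_{2}/C_{1})^{n}.
\]
A sufficiently large $C_{1}$ completes the proof. \hfill$\Box$

\stmt{Lemma 5} Assume {\it A1}--{\it A3} and fix $k>0$. There is a constant $C^{*}=C^{*}(k)$ such that, whenever $\tau\geq0$ and $\sigma=s_{*}+\tau\leq m^{-1/2}(\log m)^{-3}$, the function $\log\{s(\psi)+\tau\}$ has an estimator with absolute bias at most $m^{-k}$ and variance at most $\exp\{C^{*}(\log m)^{4/3}(m\sigma^{2})^{-1/3}\}$ on $\Theta$.

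{\it Proof.} For a small constant $c_{4}$ and a large constant $J$, let
\[
n=\lceil J(\log m)^{4/3}(m\sigma^{2})^{-1/3}\rceil,\qquad\ell=C_{1}(n/m)^{1/2},\qquad\eta=c_{4}(\sigma/\ell)^{1/2}.
\]
By {\it A3} and the bound on $\sigma$, we have $(\log m)^{3}\leq n=o(m)$ and $m^{-1}\leq\eta\leq1$. Also,
\begin{equation}\label{par}
n\eta\geq c_{4}C_{1}^{-1/2}J^{3/4}\log m,\qquad
\sigma\ell\leq\frac{CJ^{1/2}(m^{1/2}\sigma\log m)^{2/3}}{m}=o\Big(\frac{1}{m\log m}\Big).
\end{equation}

Let $Q\subset\Theta$ be a cube of side $\ell$. By (\ref{ell}), every point of $Q_{\eta}$ has the form $\psi+z$ with $\psi=(\beta,A)\in Q$,
\[
|z|\leq Cc_{4}\sqrt{\sigma\ell},\qquad|z_{A}|\leq Cc_{4}\sqrt{\sigma A}+Cc_{4}^{2}\sigma.
\]
With $S=s(\psi)+\tau$, we have $\sigma\leq S$ and, by (\ref{cA}), $A\leq CS$. In view of (\ref{par}), implication (\ref{free}) applies once $c_{4}$ is small, and this choice of $c_{4}$ does not depend on $J$. Hence $s(\psi+z)+\tau$ lies in the disk with center $S$ and radius $S/2$.

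The principal logarithm of $s+\tau$ is therefore analytic near $Q_{\eta}$ and bounded by $3\log m$ on it. By (F3) and Lemma 4, it has an estimator with absolute bias at most $C(\log m)(m^{d}e^{-n\eta}+e^{-n})$ and second moment at most $9(\log m)^{2}e^{Cn}$. By (\ref{par}), a large $J$ gives the result. \hfill$\Box$

\subsection{Proof of Theorem 1}

We first prove (\ref{low}). Put $\Lambda=\log(1/s_{*})\geq\frac{1}{2}\log m$. By (\ref{cA}), $|b|\leq\Lambda$ on $\Theta$. Let $T$ have variance at most $e^{V}$ and maximal bias $B_{T}$. We may assume $B_{T}\leq\Lambda$, as otherwise there is nothing to prove. The polynomial of Lemma 3 then satisfies $|P|\leq3\Lambda$ on $[0,\ell]$. By (F1), $|P'|\leq Cm^{1/2}V^{3/2}\Lambda$ there.

Let $t_{0}=(m^{1/2}V^{3/2}\Lambda)^{-1}$, which lies in $[0,\ell]$. Then $|P(t_{0})-P(0)|\leq C$. Using (\ref{cA}),
\[
\log(ct_{0}/s_{*})\leq b\{\psi(t_{0})\}-b(\psi_{*})\leq2B_{T}+2e^{-V}+C.
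\]
This is (\ref{low}). Under {\it A3} it gives the lower bound in (\ref{main}), because $u\geq1$ for $V>m^{1-\delta/2}$.

For the upper bound, note that on $\Theta$,
\[
0\leq\log(s+\tau)-b\leq\log(1+\tau/s_{*}).
\]
Take an estimator of $\log(s+\tau)$ with maximal bias $\epsilon$, and subtract $\frac{1}{2}\log(1+\tau/s_{*})$. The result estimates $b$ with the same variance and with maximal bias at most
\begin{equation}\label{shift}
\tfrac{1}{2}\log(1+\tau/s_{*})+\epsilon.
\end{equation}

If $V\geq(\log m)^{4}$, apply Lemma 5 with $k=1$ and $\tau=(C^{*})^{3/2}(\log m)^{2}m^{-1/2}V^{-3/2}$. Its condition on $\sigma$ holds, the variance is at most $e^{V}$, and (\ref{shift}) is at most $\frac{1}{2}\log_{+}(1/u)+O(\log\log m)$.

If $2\log\log m\leq V<(\log m)^{4}$, take $\tau=m^{-1/2}$ and $h=\log(s+\tau)$. By (\ref{free}), a step in $\Theta$ of length at most $c_{3}(m\log m)^{-1/2}$ changes $h$ by at most $\log2$. As $\Theta$ is convex,
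\[
|h(\bar{\psi})-h(\psi)|\leq1+C\sqrt{m\log m}\,|\bar{\psi}-\psi|.
\]
By (\ref{pilot}), the plug-in estimator $h(\bar{\psi})$ has mean squared error $O(\log m)$. Its variance is thus at most $e^{V}$, and $\epsilon=O(\sqrt{\log m})$. Since $\log V=O(\log\log m)$, (\ref{shift}) again gives (\ref{main}).

\subsection{Proof of Theorem 2}

The upper bound is Lemma 5 with $\tau=0$.

For the lower bound, let $V=\kappa V_{*}$, with a small constant $\kappa>0$ to be chosen. By {\it A3}, $m^{\delta/2}\leq V\leq m^{1-\delta/2}$ for large $m$. Also $\sqrt{u}=\kappa^{3/4}\log m$. Suppose that $T$ has variance at most $e^{V}$ and maximal bias at most $2m^{-k}$. With $P$ and $\ell$ from Lemma 3,
\[
|P(t)-b\{\psi(t)\}|\leq3m^{-k},\qquad|P(t)|\leq3\log m,\qquad0\leq t\leq\ell.
\]

We continue $b$ around its singularity. Consider the fixed slit annulus
\[
G=\{-1+re^{i\phi}:\ 1/2<r<3,\ -\pi/2<\phi<3\pi/2\},
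\]
which contains $[0,1]$ and $-2$. On $G$, put $\log(1+w)=\log r+i\phi$. By (\ref{lin}), the ratio $s\{\psi(s_{*}w)\}/\{s_{*}(1+w)\}$ tends to $1$ uniformly on $G$. Using the principal logarithm of this ratio, define the analytic function
\[
F(w)=P(s_{*}w)-\log s_{*}-\log(1+w)-\log\frac{s\{\psi(s_{*}w)\}}{s_{*}(1+w)}.
\]
It has three properties.

(a) On $[0,1]$, $F(w)=P(s_{*}w)-b\{\psi(s_{*}w)\}$. Since $s_{*}\leq\ell$, we have $|F|\leq3m^{-k}$ there.

(b) The degree of $P$ is at most $CV$, and $V(s_{*}/\ell)^{1/2}=\sqrt{u}$. By (F2),
\[
\sup_{G}|F|\leq C(\log m)e^{C\sqrt{u}}=C(\log m)\,m^{C\kappa^{3/4}},
\]
where $C$ does not depend on $\kappa$.

(c) Since $P$ is real, ${\rm Im}\,F(-2)=-\pi+o(1)$.

By (F4), with an absolute constant $\omega\in(0,1)$,
\[
\pi-o(1)\leq(3m^{-k})^{\omega}\{C(\log m)\,m^{C\kappa^{3/4}}\}^{1-\omega}.
\]
If $C\kappa^{3/4}<k\omega$, the right side tends to zero, which is a contradiction. Hence $B(\kappa V_{*})\geq2m^{-k}$ for large $m$.

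\subsection{Proof of Theorem 3}

Suppose that $h$ is real on $\Theta$, analytic in its complex $c_{0}$-neighborhood, and satisfies
\begin{equation}\label{grow}
|h(\psi+z)|\leq H\exp(Cm|z|^{2}),\qquad\psi\in\Theta,\ |z|<c_{0}.
\end{equation}
Let $n=O(\log m)$, and let $Q$ be a cube as in Lemma 4. By (\ref{ell}), $|h|\leq H\exp(C\eta^{2}n)$ on $Q_{\eta}$. For a small fixed $\eta$, (F3) gives an approximation error of at most $CHe^{-\eta n/2}$. By Lemma 4, $h$ has an estimator with absolute bias at most $CHe^{-cn}$ and second moment at most $H^{2}e^{Cn}$.

By (\ref{ext}) and Lemma 1, $h=s$ satisfies (\ref{grow}) with $H=O(1)$. Taking $n$ to be a large multiple of $\log m$ proves the first claim.

Under (\ref{near}), the same two results show that $h=s-g$ satisfies (\ref{grow}) with $H=m^{-1+o(1)}$; here we use $|z|^{2}\leq m^{-1}e^{m|z|^{2}}$. Taking $n=\lceil\kappa\log m\rceil$ with a small fixed $\kappa>0$ gives an estimator of $s-g$ with bias $o(m^{-1})$ and second moment $O(m^{-1})$.

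It remains to estimate $g(A)$. Let $\bar{A}$ be the last coordinate of $\bar{\psi}$. Let $U_{1},U_{2}$ be the estimators of $A-\bar{A}$ and $(A-\bar{A})^{2}$ from Step 2 of Lemma 4, with $\psi_{0}=\bar{\psi}$. By Taylor's theorem, (\ref{pilot}) and (\ref{U}),
\[
g(\bar{A})+g'(\bar{A})U_{1}+\tfrac{1}{2}g''(\bar{A})U_{2}
\]
has bias $O(m^{-3/2})$ and mean squared error $O(m^{-1})$. The sum of the two estimators proves the second claim.

\subsection{Proof of Theorem 4}

We first record two moment bounds. Weights $(t+D_{j})^{-1}$, $t\geq0$, are proportional to $\{\mu+(1-\mu)D_{j}\}^{-1}$, where $\mu=t/(1+t)\in[0,1]$. By {\it A1}, the weighted least squares estimator under $M$ is therefore $\sum_{j}a_{j}(\mu)y_{j}$, where $a_{j}(\mu)$ and its derivative $\dot{a}_{j}(\mu)$ are $O(1/m)$ uniformly. With $y_{j}^{\circ}=y_{j}-x_{j}'\beta$, for each fixed $q\geq1$,
\begin{equation}\label{wls}
\Big\|\sup_{\mu}\Big|\sum_{j}a_{j}(\mu)y_{j}^{\circ}\Big|\,\Big\|_{q}
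\leq\Big\|\sum_{j}a_{j}(0)y_{j}^{\circ}\Big\|_{q}+\int_{0}^{1}\Big\|\sum_{j}\dot{a}_{j}(\mu)y_{j}^{\circ}\Big\|_{q}d\mu=O(m^{-1/2}).
\end{equation}
The nonrandom part $\sum_{j}a_{j}(\mu)x_{j}'\beta$ is bounded, and equals $\beta$ if $M$ contains every covariate with a nonzero coefficient. In that case the untruncated Prasad-Rao estimator is an unbiased Gaussian quadratic form with variance $O(1/m)$. So, if such an $M$ has random effects,
\begin{equation}\label{PR}
\|\hat{A}_{M}-A\|_{q}=O(m^{-1/2}).
\end{equation}

(i) There are boundedly many candidates, and $|\hat{\theta}_{M}|\leq|y_{1}|+|x_{1}'\hat{\beta}_{M}|$. Hence (\ref{wls}) gives {\it A2}. At $\psi=(0,a)$, every candidate has the correct mean, and $|\hat{\theta}_{M}|\leq|x_{1}'\hat{\beta}_{M}|+C\hat{A}_{M}|y_{1}|$. By (\ref{wls}), (\ref{PR}) and $a\leq m^{-1/2}$, at this point
\begin{equation}\label{zero}
\big\|\max_{M}|\hat{\theta}_{M}|\,\big\|_{q}=O(m^{-1/2})\quad\mbox{for each fixed }q.
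\end{equation}
Therefore $s_{*}\leq2\E\theta_{1}^{2}+2\E\hat{\theta}^{2}\leq2a+C/m$.

(ii) Let $w_{j}=(A+D_{j})^{-1}$ and $W=\sum_{j}w_{j}y_{j}^{\circ}/\sum_{j}w_{j}$. Then $W$ is uncorrelated with, and hence independent of, the vector $(y_{j}-W)_{j}$. Adding $t$ to all the data adds $t$ to $\hat{\theta}$ and adds $tA/(A+D_{1})$ to $\tilde{\theta}_{\psi}$. Thus $\hat{\theta}-\tilde{\theta}_{\psi}$ equals $D_{1}W/(A+D_{1})$ plus a function of $(y_{j}-W)_{j}$. Its second moment is at least $c\,\var(W)\geq c/m$. The claim follows from (\ref{dec}).

(iii) The DHM statistic is the residual sum of squares from the regression with weights $D_{j}^{-1}$. It is a sum of $m-p$ independent $\chi_{1}^{2}$ variables with coefficients at least $1+A/c_{2}$, and its critical value is $m+O(m^{1/2})$. The eighth central moment of $\chi^{2}_{m-p}$ is $O(m^{4})$, so for $A>0$ the test accepts with probability at most $C(m^{1/2}A)^{-8}$. Together with (\ref{PR}), this gives $\|\hat{A}_{\hat{M}}-A\|_{8}=O(m^{-1/2})$ uniformly on $\Theta$. Now (\ref{near}) follows from (\ref{wls}) and
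\[
|\hat{\theta}-\tilde{\theta}_{\psi}|\leq|x_{1}'(\hat{\beta}_{\hat{M}}-\beta)|+C|\hat{A}_{\hat{M}}-A|\,|y_{1}^{\circ}|.
\]

(iv) Let $R_{0}=\sum_{j}y_{j}^{2}$ and $R_{1}=R_{0}-m\bar{y}^{2}$. Define the nondecreasing function
\[
\varphi(t)=\{t-m-m\log(t/m)\}1_{(t>m)}.
\]
Relative to the empty model, twice the maximized log-likelihood increases by $m\bar{y}^{2}$ with the intercept alone, by $\varphi(R_{0})$ with the random effects alone, and by $m\bar{y}^{2}+\varphi(R_{1})$ with both. The penalty is $\log m$ per parameter.

As $R_{1}\leq R_{0}$, a nonempty model is chosen only if $m\bar{y}^{2}\geq\log m$ or $\varphi(R_{0})\geq\log m$. At $\psi=0$, Chernoff's bound shows that this has probability at most $3m^{-1/2}$. Otherwise $\hat{\theta}=\theta_{1}=0$. By (\ref{zero}) and H\"older's inequality with $q$ arbitrarily large, $s_{*}\leq m^{-3/2+o(1)}$.

For the reverse inequality, (\ref{cA}) covers $A\geq m^{-3/2}$. Let $A<m^{-3/2}$ and, by symmetry, $\beta\geq0$. The events $\sqrt{m}(\bar{y}-\beta)>\sqrt{\log m}$ and $R_{1}\leq m-1$ are independent. Their probabilities are $m^{-1/2+o(1)}$ and $1/2+o(1)$, uniformly in these parameters. When both occur, we have $m\bar{y}^{2}>\log m$, $\varphi(R_{1})=0$ and $\varphi(R_{0})\leq(R_{0}-m)_{+}<m\bar{y}^{2}$. So BIC chooses the intercept alone, and $\hat{\theta}-\theta_{1}=\bar{y}-\beta-v_{1}$. Since $\Pb(|v_{1}|>m^{-1/2})\leq2\exp(-\sqrt{m}/2)$, the prediction error exceeds $m^{-1/2}$ with probability at least $m^{-1/2+o(1)}$. Hence $s_{*}\geq m^{-3/2+o(1)}$.

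\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Borwein, P. and Erd\'elyi, T. (1995), {\it Polynomials and Polynomial Inequalities}, Springer.
\item Cai, T. T. and Low, M. G. (2011), Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, {\it Ann. Statist.} 39, 1012--1041.
\item Datta, G. S., Hall, P. and Mandal, A. (2011), Model selection by testing for the presence of small-area effects, and application to area-level data, {\it J. Amer. Statist. Assoc.} 106, 362--374.
\item Derumigny, A. and Schmidt-Hieber, J. (2023), On lower bounds for the bias-variance trade-off, {\it Ann. Statist.} 51, 1510--1533.
\item Doss, H. and Sethuraman, J. (1989), The price of bias reduction when there is no unbiased estimate, {\it Ann. Statist.} 17, 440--442.
\item Hall, P. and Maiti, T. (2006), On parametric bootstrap methods for small area prediction, {\it J. Roy. Statist. Soc. B} 68, 221--238.
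\item Hirano, K. and Porter, J. R. (2012), Impossibility results for nondifferentiable functionals, {\it Econometrica} 80, 1769--1790.
\item Jiang, J., Lahiri, P. and Nguyen, T. (2016), A unified Monte-Carlo jackknife for small area estimation after model selection, arXiv:1602.05238.
\item Jiang, J., Lahiri, P. and Wan, S.-M. (2002), A unified jackknife theory for empirical best prediction with M-estimation, {\it Ann. Statist.} 30, 1782--1810.
\item Jiang, J. and Torabi, M. (2020), Sumca: simple, unified, Monte-Carlo-assisted approach to second-order unbiased mean-squared prediction error estimation, {\it J. Roy. Statist. Soc. B} 82, 467--485.
\item Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015), Minimax estimation of functionals of discrete distributions, {\it IEEE Trans. Inform. Theory} 61, 2835--2885.
\item Lahiri, P. and Salvati, N. (2023), A nested error regression model with high-dimensional parameter for small area estimation, {\it J. Roy. Statist. Soc. B} 85, 212--239.
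\item Leeb, H. and P\"otscher, B. M. (2006), Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results, {\it Econometric Theory} 22, 69--97.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), On estimation of the $L_{r}$ norm of a regression function, {\it Probab. Theory Related Fields} 113, 221--253.
\item Liu, R. C. and Brown, L. D. (1993), Nonexistence of informative unbiased estimators in singular problems, {\it Ann. Statist.} 21, 1--13.
\item Molina, I., Rao, J. N. K. and Datta, G. S. (2015), Small area estimation under a Fay-Herriot model with preliminary testing for the presence of random area effects, {\it Survey Methodology} 41, 1--19.
\item Paninski, L. (2003), Estimation of entropy and mutual information, {\it Neural Comput.} 15, 1191--1253.
\item Prasad, N. G. N. and Rao, J. N. K. (1990), The estimation of the mean squared error of small-area estimators, {\it J. Amer. Statist. Assoc.} 85, 163--171.
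\item Ransford, T. (1995), {\it Potential Theory in the Complex Plane}, Cambridge University Press.
\item Trefethen, L. N. (2013), {\it Approximation Theory and Approximation Practice}, SIAM.
\item Wu, Y. and Yang, P. (2016), Minimax rates of entropy estimation on large alphabets via best polynomial approximation, {\it IEEE Trans. Inform. Theory} 62, 3702--3720.
\end{list}}

\end{document}
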